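# The Optimal Performance of a Matched Subspace Detector that Tracks a Drifting Subspace: An Area Rule and Threshold Saturation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the best ROC curve available to any detector whose signal subspace drifts and must be learned from a long record of noisy, signal-bearing data. The data are real, the dimension $n$ tends to infinity, and the subspace has $k$ independent stationary Gaussian modes with arbitrary known Doppler spectra. The signal amplitudes are independent and have known, centered, sub-Gaussian laws, at most one of which is Gaussian. An explicit area rule gives the optimal ROC curve and identifies the informative modes. For intermittent sources, a mode can be informative arbitrarily far below the eigenvalue phase transition. When all modes are informative, a recursive detector comes within any fixed $\varepsilon$ of the optimal curve using $O(n)$ amortized operations per sample. It needs one initial pilot burst of $O(n)$ samples and then keeps this performance for $e^{cn}$ samples. Thus the drift of the medium produces the threshold saturation that is obtained in coding theory by spatial coupling.**

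***Index Terms*—Matched subspace detector, subspace tracking, ROC analysis, non-Gaussian signals, threshold saturation**

## I. Introduction

A matched subspace detector (MSD) looks for a signal in a low-rank subspace [2]. Asendorf and Nadakuditi [1] analyzed MSDs whose subspace is estimated from $m$ noisy training vectors of dimension $n$. Using the eigenvalue phase transition [3], [4], they showed that such a detector should retain only the $k_{\rm eff}$ components whose eigen-SNR exceeds $\sqrt{n/m}$.

The application that motivates [1] is propagation through a dynamic random medium, and that paper closes by pointing to non-Gaussian signals. Its analysis keeps the subspace fixed and the training signals Gaussian. In a dynamic medium, data can be collected indefinitely, but old data describe a subspace that has since moved. We ask how well any detector can do in this setting, and whether that performance is computationally attainable.

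There is reason to doubt the second point. For a fixed subspace and sparse amplitudes, estimation is statistically possible well below the eigenvalue transition [5], but is believed to be computationally hard there [6]. If the subspace were redrawn independently at regular intervals, every interval would pose a new instance of that problem.

We show that continuous drift behaves differently. Under the model of Section II, Theorem 5.1 gives the optimal ROC curve through the scalar area rule (5). Theorem 5.2 shows that, if every mode is informative, one pilot burst lets a detector of linear complexity stay near that curve for an exponentially long time. The pilot does not improve the long-run statistical optimum. Its role is computational.

The closest results on correlated or moving subspaces are the following. Chen, Mourrat and Xia [7] give a variational formula for the mutual information of general finite-rank models. Yang, Sen and Lu [8] find a sharp spectral threshold for a fixed number of correlated spiked Wigner matrices, and show that it is optimal for certain priors. Ghasemian *et al.* [9] derive a stability threshold for dynamic block models, and Bienstock *et al.* [10] obtain minimax rates for streaming PCA under drift. These works give neither an optimal causal ROC curve nor an efficient method below the spectral threshold.

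The mechanism behind our result comes from spatial coupling [11]–[13], where a deliberately coupled system lets a decoding wave spread from a seed. Barbier *et al.* [14] used an auxiliary coupled system to prove the mutual information formula for rank-one estimation. Our converse adapts their idea and the area argument of [15]. Here the coupling is supplied by the medium, and the detector operates at the leading edge of the wave. The new tasks are to compute the accuracy at that edge and to control the recursion for exponentially many steps.

Section II states the problems, and Section III introduces the area rule. Section IV constructs the detector. Section V proves the main theorems, and Section VI discusses their consequences. Two longer proofs are in the Appendix.

## II. Problem Statement

### A. Training Data Model

Fix $k$. For $j=1,\dots,k$, let $\rho_j$ be a real, continuous, positive definite function with $\rho_j(0)=1$. Write $\rho_j(t)=\int e^{2\pi\mathrm{i}ft}d\mu_j(f)$, and let $S_j$ be the density of the absolutely continuous part of $\mu_j$.

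The $n\times k$ matrix $U(t)$ has independent entries. Those in column $j$ are centered stationary Gaussian processes with covariance $\rho_j/n$, so the columns are asymptotically orthonormal. We observe

$$y_i=U(i/n)\,x_i+z_i,\qquad z_i\sim\mathcal N(0,I_n),\qquad i=1,\dots,m. \tag{1}$$

The process $U$, the noise vectors and all amplitudes $x_{ij}$ are independent. The law $\pi_j$ of $x_{ij}$ is centered and sub-Gaussian, with variance $\sigma_j^2>0$. Put $\Sigma=\mathbf{diag}(\sigma_j^2)$.

We assume throughout that the $\rho_j$ and $\pi_j$ are known and do not depend on $n$, and that **at most one $\pi_j$ is Gaussian**. The last condition is the usual one for source separation and is vacuous when $k=1$.

### B. Testing Data Model

Under $H_0$ the test vector $y$ is independent $\mathcal N(0,I_n)$ noise. Under $H_1$ it is the next vector $y_{m+1}$ of (1). The probabilities $P_F$ and $P_D$ are taken over both training and test data.

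### C. Problem 1: Characterize the Optimal ROC Curve

Let $\beta_{n,m}(\alpha)$ be the largest $P_D$ of any randomized function of $(y_1,\dots,y_m,y)$ with $P_F\le\alpha$. By stationarity it is nondecreasing in $m$. We seek its limit as $n\to\infty$ and $m/n\to\infty$.

### D. Problem 2: Attain It Efficiently

A *pilot of length $L$* reveals $x_i$ for $i\le Ln$. We ask whether a recursive detector can approach the optimal curve after one such pilot, and for how long.

The proofs also use *side information of level $h\ge0$*. It consists of the vectors $\tilde x_i=\sqrt h\,x_i+g_i$ for the training samples, with independent standard Gaussian $g_i$. The main theorems assume no side information.

## III. Pertinent Results from Estimation Theory

In this section we usually consider one mode and drop its index.

### A. Source Aspects

For $x\sim\pi$ and independent $g\sim\mathcal N(0,1)$, define
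$$\Phi(q)=\mathbb E\big[\mathbb E[x\mid\sqrt q\,x+g]^2\big].$$

*Proposition 3.1:* The function $\Phi$ is a continuous increasing bijection from $[0,\infty)$ to $[0,\sigma^2)$. If $X$ is square integrable and $G$ is standard Gaussian and independent of $(X,\mathcal S)$, then
$$I(X;\sqrt{\bar h}X+G\mid \mathcal S)=\tfrac12\int_0^{\bar h}\operatorname{mmse}(X\mid\sqrt hX+G,\mathcal S)\,dh. \tag{2}$$
In particular, the Kullback–Leibler divergence of $\sqrt q\,x+g$ from $g$ is $\frac12\int_0^q\Phi$.

*Proof:* See [16], [17]. The divergence equals $q\sigma^2/2-I(x;\sqrt q\,x+g)$. ∎

### B. Medium Aspects

Choose unit vectors $\psi(t)$ in a real Hilbert space with $\langle\psi(s),\psi(t)\rangle=\rho(s-t)$. For bounded, compactly supported $w\ge0$, put
$$W=\int w(s)\psi(s)\psi(s)^Tds,\qquad P_w(s,t)=\langle\psi(s),(I+W)^{-1}\psi(t)\rangle,$$
$$Q[w](t)=1-P_w(t,t),\qquad B(w)=\operatorname{tr}W-\log\det(I+W).$$
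The kernel $P_w$ is the error covariance of the Wiener smoother when the medium is observed with SNR density $w$. For $s>0$, define
$$\Gamma(s)=1-\int\frac{S(f)}{1+sS(f)}\,df,\qquad\text{so that}\qquad \int_0^s\Gamma=s-\int\log(1+sS(f))\,df. \tag{3}$$

*Proposition 3.2:*

(a) We have $|P_w|\le1$, with a modulus of continuity independent of $w$. The value $Q[w](t)\in[0,1]$ is nondecreasing in $w$, and is positive exactly when $\int w(s)\rho(t-s)^2ds>0$.

(b) With $p(s)=P_w(t,s)$,
$$Q[w](t)=\int p(s)w(s)\rho(s-t)\,ds=\iint (pw)(s)\rho(s-s')(pw)(s')\,ds\,ds'+\int p^2w .$$

(c) The functional $B$ is convex, and its derivative in the direction $w'$ is $\int w'Q[w]$.

(d) As $R\to\infty$, $Q[s1_{[t-R,t+R]}](t)$ increases to $\Gamma(s)$.

*Proof:* Parts (a) and (b) follow from $0\preceq(I+W)^{-1}\preceq I$, monotonicity of the inverse, and
$$I-(I+W)^{-1}=W(I+W)^{-1}=(I+W)^{-1}(W^2+W)(I+W)^{-1}.$$
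Part (c) follows from concavity and differentiation of $\log\det$.

Part (d) is Wiener's smoothing formula. The error $1-Q$ is the minimum of $\int|1-\hat p|^2d\mu+s^{-1}\int|\hat p|^2df$ over filters $p$ supported in $[-R,R]$. Transforms of compactly supported filters are dense in $L^2(\mu+df)$, so in the limit we may minimize pointwise. ∎

### C. The Area Rule

The curve $\Phi$ converts knowledge of the subspace into knowledge of the amplitudes, and $\Gamma$ converts it back. Define
$$a_h(v)=\int_0^v\big(h+\Gamma(s)-\Phi^{-1}(s)\big)\,ds,\qquad F(h)=\max_{0\le v<\sigma^2}a_h(v). \tag{4}$$
The maximum is attained in $[0,\Phi(1+h)]$. Let $v(h)$ be the smallest maximizer. For each mode, define $q_j^*\in[0,1]$ by

$$\boxed{\ \int_0^{q_j^*}\Phi_j(q)\,dq=F_j(0)=\max_{0\le v<\sigma_j^2}\Big\{v-\int\log(1+vS_j(f))\,df-\int_0^v\Phi_j^{-1}(s)\,ds\Big\}.\ } \tag{5}$$

We call mode $j$ *informative* if $q_j^*>0$.

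The detector will maintain a prescribed accuracy across a sliding window $[0,L]$, whose right endpoint is the present. Call a continuous positive function $w$ on $[0,L]$, extended by zero, an *$h$-admissible profile* if
$$w(t)<\Phi\big(h+Q[w](t)\big),\qquad 0\le t\le L. \tag{6}$$
Such a profile yields slightly more information than is needed to reproduce it. The surplus allows the window to advance.

*Lemma 3.1:* Let $\varepsilon>0$.

(a) If $h>0$, some $h$-admissible profile has $\max w\ge v(h)-\varepsilon$.

(b) If $q^*>0$, some $0$-admissible profile has $Q[w](L)\ge q^*-\varepsilon$.

(c) An admissible profile can be replaced by one on any longer interval without decreasing its maximum or the value of $Q$ at its right endpoint.

*Proof:* See Appendix A. ∎

## IV. A Tracking Matched Subspace Detector

### A. Debiased Matrix–Vector Products

Reusing a data block correlates the estimates with its noise. Message passing algorithms correct this bias with terms whose errors can accumulate over many steps. We instead remove it within each block, by combining Gaussian conditioning [18], [19] with Gaussian cloning [20].

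Let $Y=M+Z$ be an $n\times N$ data block that will receive at most $r$ queries. A left query $v$ asks for $M^Tv$, and a right query $\xi$ asks for $M\xi$. Fix $\gamma\in(0,1)$ and put $\gamma'=\sqrt{(1-\gamma^2)/r}$. Mix $Y$ with $r$ simulated standard Gaussian matrices, using an orthogonal matrix with first column $(\gamma,\gamma',\dots,\gamma')^T$. This gives
$$Y^{(0)}=\gamma M+Z^{(0)},\qquad Y^{(l)}=\gamma'M+Z^{(l)},\quad l=1,\dots,r,$$
with independent standard Gaussian noises.

Keep orthonormal lists of left and right vectors, with projectors $\Pi_{\rm left}$ and $\Pi_{\rm right}$. On a left query $v$, extend the left list by one unit vector $v'$ so that its span contains $v$. Take an unused copy $l\ge1$ and store
$$o(v')=(I-\Pi_{\rm right})Y^{(0)T}v'+(\gamma/\gamma')\,\Pi_{\rm right}Y^{(l)T}v'.$$
Answer with $\sum_{v'}\langle v,v'\rangle\,o(v')$, summed over the left list. Right queries are treated symmetrically, and a matrix is queried column by column.

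*Lemma 4.1:* Suppose an algorithm accesses disjoint blocks only through these queries, on a fixed schedule but with adaptively chosen vectors. Then each block has standard Gaussian matrices $G\in\mathbb R^{N\times r}$ and $G'\in\mathbb R^{n\times r}$ such that the answers to matrix queries $V$ and $\Xi$ are
$$\gamma M^TV+GC+E,\qquad \gamma M\Xi+G'C'+E', \tag{7}$$
where $C^TC=V^TV$ and $C'^TC'=\Xi^T\Xi$.

The matrices $G,G'$ of all blocks are independent of each other, of the signals, of the side information and of the algorithm's other random numbers. For fixed $r,\gamma,\eta>0$ and large $n$, all errors of a block satisfy $\|E\|_F\le\eta\sqrt n\|V\|_F$ and $\|E'\|_F\le\eta\sqrt n\|\Xi\|_F$, except with probability $e^{-cn}$.

*Proof:* Associate with the stored vector $o(v')$ the innovation
$$g=(I-\Pi_{\rm right})Z^{(0)T}v'+\Pi_{\rm right}Z^{(l)T}v'.$$
Then
$$o(v')=\gamma M^Tv'+g+(\gamma/\gamma'-1)\Pi_{\rm right}\,g .$$

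Condition on the signals, the side information, the other random numbers and all earlier innovations. These determine the next query. By induction, the unused copies and the residuals $(I-\Pi_{\rm left})Z^{(0)}(I-\Pi_{\rm right})$ of all blocks have conditionally independent standard Gaussian noise on their respective subspaces. Indeed, a query exposes one row or column of a residual, in a basis fixed by the conditioning, and leaves the remainder independent.

Hence $g$ is conditionally $\mathcal N(0,I_N)$, and $\|\Pi_{\rm right}g\|^2$ is conditionally chi-square with at most $r$ degrees of freedom. Collect the innovations in $G$ and $G'$, padding with independent columns. Let $C$ and $C'$ hold the coordinates of the queries in the orthonormal lists. The chi-square tail gives the error bound. ∎

### B. The Recursion

Fix $h$-admissible profiles $w_1,\dots,w_k$ on a common interval $[0,L]$, with associated functions $P_j$ and $Q_j$. By (6) and compactness, we can choose $\gamma<1$ with
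$$w_j<\gamma^2\,\Phi_j(h+\gamma^4Q_j)\quad\text{on }[0,L].$$
Put $d_j(t)=\gamma^2\sqrt{Q_j(t)}$.

For $x\sim\pi_j$ and independent standard Gaussians $g,g',g''$, choose denoisers $f=f_{j,t}\big(d_j(t)x+g,\ \sqrt h\,x+g',\ g''\big)$ with
$$\mathbb Ef=0,\qquad \gamma\,\mathbb E[xf]=\mathbb Ef^2=w_j(t). \tag{8}$$
To construct them, approximate the conditional mean of $x$ by a centered, piecewise linear, Lipschitz function $f_0$ with $(\mathbb E xf_0)^2/\mathbb Ef_0^2>w_j(t)/\gamma^2$. Rescale it so that $\gamma\mathbb E xf_0=w_j(t)$, and add a multiple of $g''$. By compactness, finitely many functions $f_0$ suffice up to centering and scaling. The Lipschitz constants are therefore bounded uniformly in $t$.

Let $\delta=L/\ell$ for an integer $\ell$, and divide the data into blocks of $N=\lfloor\delta n\rfloor$ samples. The latest $\ell$ blocks occupy slots $1,\dots,\ell$, oldest first. Let $X_b\in\mathbb R^{N\times k}$ contain the amplitudes in slot $b$, and put $D_b=\mathbf{diag}(d_j(b\delta))$. Each block carries two simulated $N\times k$ standard Gaussian arrays, $G^{\rm cal}$ and $G^{\rm den}$.

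The state consists of matrices $R_b\in\mathbb R^{N\times k}$. The pilot initializes them as $R_b=X_bD_b+G_b^{\rm cal}$. One step proceeds as follows.

1. *Denoise.* Form $\Xi_b$ by applying $f_{j,b\delta}$ entrywise to column $j$ of $R_b$, of the side information and of $G_b^{\rm den}$. Let $\Omega_b$ be the answer to the right query $\Xi_b$.

2. *Smooth and predict.* For $b'=2,\dots,\ell+1$, let $\widetilde U_{b'}$ have columns $n^{-1}\sum_{b=1}^\ell P_j(b'\delta,b\delta)\,\Omega_be_j$. Put $V_{b'}=\widetilde U_{b'}(\widetilde U_{b'}^T\widetilde U_{b'})^{-1/2}$. Output $V_{\ell+1}$ as the subspace estimate for the next $N$ sample times.

3. *Beamform.* When the next block has arrived in slot $\ell+1$, make the left query $V_b$ in each slot $b=2,\dots,\ell+1$. Call the answer $\widetilde R_b$.

4. *Recalibrate and shift.* Estimate the matrix $A$ in the row model $A^Tx+g$ for $\widetilde R_b$, using the fixed finite search described in Appendix B. With $\Theta=\widehat A^{-1}D_{b-1}$, move the block to slot $b-1$ and give it the state
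$$\widetilde R_b\Theta+G_b^{\rm cal}(I-\Theta^T\Theta)^{1/2}.$$

If an operation is undefined, use a fixed default, keeping the output orthonormal. Step 4 resets the gains to their design values, which prevents errors from accumulating.

Each block receives at most $r=2k\ell$ vector queries. A step therefore costs $O(n^2)$ arithmetic operations and Gaussian draws, or $O(n)$ per sample. The storage is $O(n^2)$.

*Proposition 4.1:* For every $\varepsilon>0$, the parameters and a constant $c>0$ can be chosen independently of $n$ with the following property. For large $n$, with probability at least $1-e^{-cn}$, both statements below hold throughout the first $e^{cn}$ samples.

(a) Each output $V$ satisfies $\big\|V^TU(t)-\mathbf{diag}\big(\sqrt{Q_j(L)}\big)\big\|\le\varepsilon$ at every sample time $t$ for which it is issued.

(b) Each block that passes through all slots receives, for every $j$, an estimate of its $j$th amplitudes with average squared error at most $\sigma_j^2-\max w_j+\varepsilon$.

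*Proof:* See Appendix B. ∎

With $q_j=Q_j(L)$, the detector thresholds
$$\boxed{\ \Lambda(y)=\sum_{j=1}^k\log\int\exp\Big(\sqrt{q_j}\,x\,(V^Ty)_j-\tfrac12q_jx^2\Big)\,d\pi_j(x).\ } \tag{9}$$
Under $H_0$ we have $V^Ty\sim\mathcal N(0,I_k)$, so $P_F$ can be set exactly. For a Gaussian mode, the summand is, up to constants, a weighted energy of the kind used in [1].

## V. Theoretical ROC Curves

For $q\in[0,1]^k$, let $\beta_q$ be the Neyman–Pearson ROC curve of the $k$-dimensional problem
$$H_0:\ g\qquad\text{versus}\qquad H_1:\ \mathbf{diag}(\sqrt{q_j})\,x+g,$$
where $g\sim\mathcal N(0,I_k)$ and $x\sim\bigotimes_j\pi_j$. Write $\beta_*=\beta_{q^*}$.

*Theorem 5.1 (Optimal ROC curve):* Under the assumptions of Section II, let $n\to\infty$ and $m/n\to\infty$, at any rate. Then
$$\beta_{n,m}(\alpha)\longrightarrow\beta_*(\alpha)\qquad\text{for every }\alpha\in(0,1).$$
In particular, detection better than chance is asymptotically possible exactly when $F_j(0)>0$ for some $j$.

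*Theorem 5.2 (Threshold saturation):* Under the same assumptions:

(a) Suppose every mode is informative, and let $\varepsilon>0$. There are $L,c>0$ such that the detector (9), with one pilot of length $L$ and no side information, has
$$P_F=\alpha,\qquad P_D\ge\beta_*(\alpha)-\varepsilon$$
for all large $n$, all $\alpha\in(0,1)$ and all $Ln\le m\le e^{cn}$. It uses $O(n)$ amortized operations per sample.

(b) Fix any $L$, and let $m/n\to\infty$. Whether or not the modes are informative, no level-$\alpha$ detectors using a pilot of length $L$ have average $P_D$ above $\beta_*(\alpha)+o(1)$ over the training sizes $Ln\le i<m$.

We first establish two lemmas.

### A. The Value of a Pilot

Let $\beta^{\rm aid}_{n,i}$ be the optimal ROC curve with $i$ training samples, a pilot of length $L$ and side information of level $h$.

*Lemma 5.1:* If $m_0=\lceil Ln\rceil<m$, then
$$\frac1{m-m_0}\sum_{i=m_0}^{m-1}\big(\beta^{\rm aid}_{n,i}(\alpha)-\beta_{n,i}(\alpha)\big)\le\sqrt{\frac{(Ln+hm)\operatorname{tr}\Sigma}{4(m-m_0)}}.$$

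*Proof:* Let $\mathcal S_i$ be the extra information available at time $i$, and put $I_i=I(y_{i+1};\mathcal S_i\mid y_1,\dots,y_i)$. An unaided detector can simulate $\mathcal S_i$ from its conditional law given the training data. The resulting joint law is exact under $H_0$. Under $H_1$, Pinsker's inequality bounds its total variation error by $\sqrt{I_i/2}$.

Let $X$ and $Y$ collect the first $m$ amplitudes and samples, let $X_{\mathcal P}$ be the pilot, and let $\widetilde X$ be the side information. The chain rule and data processing give
$$\sum_iI_i\le I(Y;X_{\mathcal P},\widetilde X)\le I(X_{\mathcal P};Y\mid U)+I(X;\widetilde X\mid X_{\mathcal P})\le\tfrac12(Ln+hm)\operatorname{tr}\Sigma .$$
The last step bounds the information in a Gaussian channel by half its signal energy. Jensen's inequality completes the proof. ∎

### B. An Upper Bound on the Divergence

Let $\mathcal D_{n,m}$ be the divergence of the $H_1$ law from the $H_0$ law of $(y_1,\dots,y_m,y)$. We bound it using the tracker itself. Accurate amplitude estimates force $I(X;Y)$ to be large, and this limits the divergence through (10) below.

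*Lemma 5.2:* $\displaystyle\limsup_{n\to\infty}\ \sup_m\mathcal D_{n,m}\le\tfrac12\sum_jF_j(0)$.

*Proof:* Let $Z$ be $n\times m$ white noise. By stationarity and convexity, $\mathcal D_{n,m}$ is nondecreasing in $m$. The chain rule then gives $\sup_m\mathcal D_{n,m}=\lim_m m^{-1}\mathrm{KL}(P_Y\|P_Z)$. Also
$$\mathrm{KL}(P_Y\|P_Z)=\mathbb E\,\mathrm{KL}(P_{Y|X}\|P_Z)-I(X;Y). \tag{10}$$
We bound both terms uniformly over multiples $m$ of $n^2$.

*First term.* Put $\phi_i=\bigoplus_jx_{ij}\psi_j(i/n)$ and $W_X=n^{-1}\sum_i\phi_i\phi_i^T$. Given $X$, the rows of $Y$ are independent and Gaussian, so
$$\mathrm{KL}(P_{Y|X}\|P_Z)=\tfrac n2\big[\operatorname{tr}W_X-\log\det(I+W_X)\big].$$
On the positive semidefinite cone, the bracket has second derivative at most $\|\Delta\|_F^2$ in the direction $\Delta$. Moreover, $\mathbb E\|W_X-\mathbb EW_X\|_F^2\le m\,\mathbb E\|x_1\|^4/n^2$. Replacing $W_X$ by its block diagonal mean thus changes the expected divergence by $O(m/n)$.

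The determinant for mode $j$ is that of the Toeplitz matrix $I+(\sigma_j^2/n)[\rho_j((i-i')/n)]_{i,i'}$. Its spectral density at $\theta\in[-\frac12,\frac12]$ is at least $1+\sigma_j^2S_j(n\theta)$. The determinant is a product of prediction error variances. By the Szegő–Kolmogorov formula [21], each is at least the geometric mean of the spectral density. Hence the log determinant is at least $\frac mn\int_{-n/2}^{n/2}\log(1+\sigma_j^2S_j)\,df$. By (3),
$$\frac1m\,\mathbb E\,\mathrm{KL}(P_{Y|X}\|P_Z)\le\frac12\sum_j\int_0^{\sigma_j^2}\Gamma_j+o(1). \tag{11}$$

*Second term.* Fix $\bar h>0$, a finite grid in $(0,\bar h]$, and $\varepsilon>0$. For each grid point take the profiles of Lemma 3.1(a), all on one interval $[0,L]$ by part (c). Cut time into periods of $n^2$ samples, and let $X_{\mathcal P}$ consist of the first $\lfloor Ln\rfloor$ amplitude vectors of each period.

Write $\widetilde X_h$ for side information of level $h$. It is independent of $Y$ given $X$, so (2) yields
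$$I(X;Y)\ge I(\widetilde X_{\bar h};Y\mid X_{\mathcal P})=\frac12\int_0^{\bar h}\Big[\operatorname{mmse}(X\mid\widetilde X_h,X_{\mathcal P})-\operatorname{mmse}(X\mid\widetilde X_h,X_{\mathcal P},Y)\Big]dh .$$
The first error equals $m(1-o(1))\sum_j(\sigma_j^2-\Phi_j(h))$.

To bound the second error at a grid point, run the tracker afresh in each period. All but $O(n)$ samples of a period pass through every slot. Project each estimated block column onto the ball of radius $2\sigma_j\sqrt N$, so that the exponentially rare failures contribute negligibly. Proposition 4.1(b) then gives the bound
$$m\sum_j\big(\sigma_j^2-v_j(h)+2\varepsilon+o(1)\big).$$
Between grid points, use monotonicity of the error in $h$.

The function $F_j$ is convex and has $v_j(h)$ as a subgradient. Thus $v_j$ is monotone and $\int_0^{\bar h}v_j=F_j(\bar h)-F_j(0)$. Letting $\varepsilon$ and the mesh tend to zero, we obtain
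$$\liminf_n\ \inf_m\frac{I(X;Y)}m\ge\frac12\sum_j\Big[F_j(\bar h)-F_j(0)-\int_0^{\bar h}\Phi_j\Big].$$
Evaluating (4) at $v=\Phi_j(\bar h)$ gives $F_j(\bar h)\ge\int_0^{\Phi_j(\bar h)}\Gamma_j+\int_0^{\bar h}\Phi_j$. Letting $\bar h\to\infty$, we conclude that
$$\liminf_n\ \inf_m\frac{I(X;Y)}m\ge\frac12\sum_j\Big[\int_0^{\sigma_j^2}\Gamma_j-F_j(0)\Big].$$
Combine this with (10) and (11). ∎

### C. Proofs of the Theorems

The curve $\beta_q$ is nondecreasing in each $q_j$, because a coordinate can be attenuated and noise added. For any matrices $A,A'$, the total variation distance between $Ax+g$ and $A'x+g$ is at most $\mathbb E\|(A-A')x\|$. In particular, $\beta_q$ is continuous in $q$, uniformly in $\alpha$.

*Proof of Theorem 5.2(a):* Take the profiles of Lemma 3.1(b) on a common interval, and apply Proposition 4.1 with $h=0$. The amplitude and noise of the test vector are independent of $(U,V)$. The preceding bound therefore shows that (9) has power arbitrarily close to $\beta_q(\alpha)$, where $q_j=Q_j(L)$. Each $q_j$ falls short of $q_j^*$ by an arbitrarily small amount, if at all. ∎

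*Proof of Theorem 5.1:* For the lower bound, fix $h,\varepsilon>0$. For informative modes use the profiles of Lemma 3.1(b), which are also $h$-admissible. For the other modes use any positive constant below $\Phi_j(h)$. The previous argument gives $\beta^{\rm aid}_{n,i}\ge\beta_*-\varepsilon$ for $Ln\le i\le n^2$ and large $n$.

Apply Lemma 5.1 with horizon $\min(m,n^2)$, and use monotonicity in the training size. This gives
$$\liminf\beta_{n,m}(\alpha)\ge\beta_*(\alpha)-\varepsilon-\tfrac12\sqrt{h\operatorname{tr}\Sigma}.$$
Now let $\varepsilon,h\to0$.

For the upper bound, associate with a testing problem having likelihood ratio $\mathcal L$ and ROC curve $\beta$ the function
$$\mathcal E(\lambda)=\mathbb E_0(\mathcal L-\lambda)_+=\sup_\alpha\{\beta(\alpha)-\lambda\alpha\}.$$
It is 1-Lipschitz and is at least $(1-\lambda)_+$. Taylor's formula for $u\log u$ gives
$$\mathrm{KL}=\int_0^\infty\big[\mathcal E(\lambda)-(1-\lambda)_+\big]\frac{d\lambda}\lambda. \tag{12}$$

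Let $\mathcal E_*$ correspond to $\beta_*$. By Proposition 3.1 and (5), its integral in (12) equals $\frac12\sum_jF_j(0)$. By the lower bound, every subsequential limit $\mathcal E$ of the functions $\mathcal E_{n,m}$ satisfies $\mathcal E\ge\mathcal E_*$. By Fatou's lemma and Lemma 5.2, its integral is no larger than that of $\mathcal E_*$. Continuity forces $\mathcal E=\mathcal E_*$. Therefore
$$\limsup\beta_{n,m}(\alpha)\le\inf_{\lambda\ge0}\{\mathcal E_*(\lambda)+\lambda\alpha\}=\beta_*(\alpha).\qquad∎$$

*Proof of Theorem 5.2(b):* Apply Lemma 5.1 with $h=0$. Then use $\beta_{n,i}\le\beta_{n,m}$ and Theorem 5.1. ∎

## VI. Discussion and Insights

### A. The Informative Components

In [1], each component enters the ROC curve through the squared overlap of its sample eigenvector. Theorem 5.1 shows that the optimal curve in a drifting medium has the same structure, with overlap $q_j^*$. The counterpart of $k_{\rm eff}$ is the number of modes with $F_j(0)>0$. It depends on the whole amplitude law and Doppler spectrum.

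### B. Effect of Intermittency

Take $k=1$ and put $\tau=\int\rho(t)^2dt$. Over a window of $Tn$ samples, the time-averaged signal covariance has squared Frobenius norm tending to
$$\frac{\sigma^4}{T^2}\int_0^T\!\!\int_0^T\rho(s-t)^2\,ds\,dt\le\frac{\sigma^4\tau}T .$$
If $\sigma^4\tau<1$, all its eigenvalues lie below $T^{-1/2}$. The rule of [1] then gives $k_{\rm eff}=0$ for every fixed window length.

By contrast, the overlap of the causal Wiener filter at SNR density $\sigma^2$ [22],
$$q_{\rm W}=1-\sigma^{-2}\int\log(1+\sigma^2S)\,df,$$
is always positive. Low-entropy sources nearly attain it.

*Corollary 6.1:* If $\pi$ is discrete with entropy $\mathrm{Ent}(\pi)$ nats, then $q^*\ge q_{\rm W}-2\,\mathrm{Ent}(\pi)/\sigma^2$.

*Proof:* By (2), $\int_0^{\sigma^2}\Phi^{-1}=\int_0^\infty(\sigma^2-\Phi)\le2\,\mathrm{Ent}(\pi)$. Let $v\to\sigma^2$ in (5), and bound the left side of (5) by $\sigma^2q^*$. ∎

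Let $x=\pm\sigma/\sqrt p$ with probability $p/2$ each, and $x=0$ otherwise. The entropy tends to zero with the duty cycle $p$. Hence, for every $\rho$ and every $\sigma>0$, Theorem 5.2(a) applies once $p$ is small enough. Efficient tracking is thus possible with $\sigma^4\tau$ arbitrarily small.

For example, $\rho(t)=e^{-|t|/\tau}$ gives $q_{\rm W}=1-2/(1+\sqrt{1+2\sigma^2\tau})$. With $\sigma^2=0.1$, $\tau=10$ and $p=10^{-4}$, we have $\sigma^4\tau=0.1$ and $q^*>0.24$.

### C. Limitations

Theorem 5.1 needs no pilot, but it places no limit on computation. We do not decide whether efficient acquisition without a pilot is possible. The efficient guarantee assumes that every mode is informative. Its constants depend on the model and on $\varepsilon$ and are not optimized. Complex data and models with several Gaussian modes are not covered.

## VII. Conclusion

For the drifting subspace model of Section II, the area rule (5) determines the optimal ROC curve and the modes that contribute to it. When all modes contribute, one pilot burst and a recursion of linear complexity keep a detector near that curve for an exponentially long time. This includes regimes in which no training window has an eigen-SNR above the classical threshold. The reason is that an accuracy profile which more than sustains itself on one window can be moved forward indefinitely.

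## Appendix

### A. Proof of Lemma 3.1

Fix $h\ge0$ and $\theta\in(0,1)$. Put $\bar v=\Phi(1+h)$ and $\Psi(v)=\int_0^v\Phi^{-1}$. For measurable $w:[0,L]\to[0,\bar v]$, define
$$J_L(w)=B(w)+\int_0^L\big(hw-\theta^{-1}\Psi(w)\big)\,dt,\qquad J_L^*=\sup_wJ_L(w).$$

*Nonzero maximizers are admissible.* By Proposition 3.2(c),
$$J_L(w')-J_L(w)\ge\int_0^L\Big[(h+Q[w])(w'-w)-\theta^{-1}\big(\Psi(w')-\Psi(w)\big)\Big]dt .$$
The integrand is uniquely maximized at $w'=\Phi(\theta(h+Q[w]))$. This update does not decrease $J_L$, and its range is equicontinuous by Proposition 3.2(a). Since $J_L$ is continuous in $L^1$, the Arzelà–Ascoli theorem gives a continuous maximizer $w_L$. It must satisfy
$$w_L=\Phi\big(\theta(h+Q[w_L])\big). \tag{13}$$

By Proposition 3.2(a), $Q[w_L]$ is positive on the closure of $\{w_L>0\}$. That set is therefore both open and closed in $[0,L]$. If $w_L\ne0$, it is positive everywhere, and (6) holds because $\theta<1$.

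*Growth of $J_L^*$.* Let $a_{h,\theta}(v)=\int_0^v(h+\Gamma)-\theta^{-1}\Psi(v)$. Differentiating along the path $s\mapsto\min(w,s)$ and using Proposition 3.2 gives
$$B(w)=\int_0^\infty\!\int_{\{w>s\}}Q[\min(w,s)](t)\,dt\,ds\le\int_0^L\!\int_0^{w(t)}\Gamma(s)\,ds\,dt .$$
For constant $w$, Proposition 3.2(d) shows that the two sides differ by $o(L)$. Hence
$$J_L(w)\le\int_0^La_{h,\theta}(w(t))\,dt,\qquad \frac{J_L^*}L\longrightarrow\max_{[0,\bar v]} a_{h,\theta}. \tag{14}$$
As $\theta\uparrow1$, $a_{h,\theta}$ increases to $a_h$ uniformly on $[0,\bar v]$.

*Part (a).* Since $h>0$, we have $v(h)>0$, and we may assume $\varepsilon<v(h)$. The maximum of $a_h$ on $[0,v(h)-\varepsilon]$ is strictly below $F(h)$. For $\theta$ near one and $L$ large, (14) therefore forces $\max w_L>v(h)-\varepsilon$.

*Part (b).* Take $h=0$ and $\varepsilon<q^*$. Choose $\theta$ so that $\max a_{0,\theta}>\int_0^{q^*-\varepsilon/2}\Phi$.

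Suppose that $Q[w_L](L)\le q^*-\varepsilon$ for every $L$. By equicontinuity there is $\delta>0$ such that $Q[w_L]\le q^*-\varepsilon/2$ on $[L-\delta,L]$ for all $L\ge\delta$. Restrict $w_L$ to $[0,L-\delta]$ and use convexity of $B$ to obtain
$$J_L^*-J_{L-\delta}^*\le\int_{L-\delta}^L\big(w_LQ[w_L]-\theta^{-1}\Psi(w_L)\big)\,dt .$$
By (13), the integrand equals $\theta^{-1}\int_0^{\theta Q[w_L]}\Phi$, which is at most $\int_0^{q^*-\varepsilon/2}\Phi$. Summing over $L=\delta,2\delta,\dots$ contradicts (14). So some $w_L$ has $Q[w_L](L)>q^*-\varepsilon>0$, and it is admissible.

*Part (c).* For $L'>L$, let $w'(t)=\max_{0\le a\le L'-L}w(t-a)$. This is continuous and positive on $[0,L']$. It dominates each translate, so $Q[w'](t)\ge Q[w](t-a)$. Taking the maximizing $a$ gives (6), and taking $a=L'-L$ gives the claim about the endpoint. ∎

### B. Proof of Proposition 4.1

We choose a small tolerance $e$, then $\delta$, then $\eta$, and finally take $n$ large. Constants in $O(\cdot)$ depend only on the model, the profiles, $\gamma$ and the denoisers. The symbol $o(1)$ denotes a quantity that can be made arbitrarily small by the choices following $e$. All bounds are uniform over steps.

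*The gain estimator.* Choose $d_0>0$ below all values of the $d_j$ on $[0,L]$. Let $\mathcal K$ be the compact set of matrices within $e_0$ of a diagonal matrix with entries in $[d_0,1]$. Fix $e_0$ so small that these matrices are invertible and $A^{-T}A'^T$ has positive diagonal for all $A,A'\in\mathcal K$.

Suppose $A^Tx+g$ and $A'^Tx+g$ have the same law. Then $O=A^{-T}A'^T$ preserves the law of $x$, so $\Sigma^{-1/2}O\Sigma^{1/2}$ is orthogonal. An orthogonal matrix that maps independent nondegenerate coordinates, at most one of them Gaussian, to independent coordinates is a signed permutation [23]. The positive diagonal forces $O=I$. Thus the characteristic function $\chi_A$ of $A^Tx+g$ identifies $A$ within $\mathcal K$.

Let $e_1$ be a small constant multiple of $e$, fixed below. By compactness, there are finitely many frequencies and a number $\zeta>0$ such that $\|A-A'\|\ge e_1$ implies $|\chi_A-\chi_{A'}|\ge\zeta$ at one of them. Step 4 chooses, from a sufficiently fine finite net of $\mathcal K$, the matrix that best matches the empirical characteristic function at these frequencies. If that function is within $\zeta/4$ of $\chi_A$, then $\|\widehat A-A\|\le e_1$. These choices do not depend on $\delta$.

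*A good event.* For one step, consider the following requirements on slots $1,\dots,\ell+1$, each with tolerance $\eta$.

1. For all sample times $s,t$, the matrix $U(s)^TU(t)$ is close to $\mathbf{diag}(\rho_j(s-t))$. The columns of all the matrices $G_b'/\sqrt n$ are nearly orthonormal, and nearly orthogonal to those of each $U(t)$.

2. In each block, the empirical second moments of the amplitudes and of the ideal denoiser outputs, including cross moments, are close to their expectations. Here *ideal* means computed from $X_bD_b+[G_b,G_b^{\rm cal}]C$. The requirement holds for every $C$ with orthonormal columns.

3. For every $A\in\mathcal K$ and every $C$ with orthonormal columns, the rows of $X_bA+G_bC$ have empirical characteristic function close to $\chi_A$ at the chosen frequencies.

4. The error bounds of Lemma 4.1 hold.

By Lemma 4.1, for fixed $A$ and $C$ the first three requirements concern averages of independent sub-exponential variables. Bernstein's inequality gives exponentially small failure probabilities. The parameters range over compact sets of fixed dimension. The averages are Lipschitz in them whenever the empirical second moments of the underlying arrays are bounded, which also fails with exponentially small probability. Finite nets therefore give uniformity, and there are only $O(n^2)$ pairs of sample times.

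A union bound shows that, for some $c>0$, all four requirements hold at each of the first $e^{cn}$ steps with probability at least $1-e^{-cn}$. We work on this event. Uniformity lets us apply the requirements to the data-dependent matrices $A$ and $C$ generated by the algorithm.

*The invariant.* We prove by induction that every step begins with
$$R_b=X_bD_b+[G_b,G_b^{\rm cal}]C_b+E_b,\qquad C_b^TC_b=I,\qquad\|E_b\|_F\le e\sqrt N. \tag{15}$$
The pilot gives (15) with $E_b=0$.

Assume (15), and put $\Delta_b=\mathbf{diag}(w_j(b\delta))$. The Lipschitz bound, (8), independence of the modes and requirement 2 give
$$\gamma N^{-1}X_b^T\Xi_b=\Delta_b+O(e)+o(1),\qquad N^{-1}\Xi_b^T\Xi_b=\Delta_b+O(e)+o(1). \tag{16}$$
The average squared error of column $j$ is therefore at most $\sigma_j^2-w_j(b\delta)+O(e)+o(1)$. Choosing the slot nearest a maximum of $w_j$ gives assertion (b).

Let $U_b$ be the value of $U$ at the last sample of slot $b$. By requirement 1 and continuity of the $\rho_j$, the matrix $U$ varies by $o(1)$ within a block. The signal block thus satisfies $\|M_b-U_bX_b^T\|_F=o(1)\sqrt N$. From (7) and (16),
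$$\Omega_b=NU_b\Delta_b+G_b'C_b'+N\big(O(e)+o(1)\big),\qquad C_b'^TC_b'=\Xi_b^T\Xi_b .$$

Substitute this into step 2 with $t=b'\delta$. Since $|P_j|\le1$ and $\ell N/n\le L$, the remainders sum to $O(e)+o(1)$. By requirement 1 and (16), the following hold up to errors of that size:

- Inner products between different modes vanish.
- Column $j$ of $\widetilde U_{b'}$ has inner product $\delta\sum_bP_j(t,b\delta)w_j(b\delta)\rho_j(t-b\delta)$ with column $j$ of $U_{b'}$.
- The signal and noise parts of that column are orthogonal. Their squared norms are the Riemann sums of the double integral and of the last integral in Proposition 3.2(b), respectively.

Proposition 3.2(b) now shows that both $U_{b'}^T\widetilde U_{b'}$ and $\widetilde U_{b'}^T\widetilde U_{b'}$ equal $\mathbf{diag}(Q_j(t))+O(e)+o(1)$. The $Q_j$ are bounded away from zero on a neighborhood of $[0,L]$, so
$$U_{b'}^TV_{b'}=\mathbf{diag}\big(\sqrt{Q_j(b'\delta)}\big)+O(e)+o(1). \tag{17}$$
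Taking $b'=\ell+1$ gives assertion (a).

It remains to restore (15). By (7),
$$\widetilde R_b=X_bA+G_bC+\widetilde E,\qquad A=\gamma U_b^TV_b,\qquad C^TC=I,\qquad\|\widetilde E\|_F=o(1)\sqrt N .$$
The previous error affects $A$ and $C$, but it does not enter the bound on $\widetilde E$.

For small $e$, (17) places $A$ in $\mathcal K$. Requirement 3 then gives $\|\widehat A-A\|\le e_1$. Also $\Theta=\gamma I+O(e)+o(1)$, so $\|\Theta\|<1$. The new state is
$$X_bD_{b-1}+[G_b,G_b^{\rm cal}]\begin{bmatrix}C\Theta\\(I-\Theta^T\Theta)^{1/2}\end{bmatrix}+X_b(A\widehat A^{-1}-I)D_{b-1}+\widetilde E\Theta .$$
The stacked matrix has orthonormal columns. The last two terms have Frobenius norm $(O(e_1)+o(1))\sqrt N$. This is at most $e\sqrt N$ when $e_1/e$ is a sufficiently small constant, which closes the induction. ∎
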